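# A Short Proof of the Local and Superlinear Convergence of Structured Secant Methods from the Convex Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinez [1988] proved that structured secant methods from the convex class converge q-superlinearly when started near a minimizer with a good approximation to the unknown part of the Hessian. The hypotheses are that the Hessian is positive definite at the minimizer, that it and its known part are Lipschitz continuous there, and that the secant data are accurate to first order. We give a short, self-contained proof under the same hypotheses. The secant equation controls the matrix error along the step, and on the orthogonal complement of the step the correction is of second order. One function therefore decreases at every iteration, which gives local and superlinear convergence together. The argument also allows any bounded Broyden parameter and shows that the successive error ratios are square summable. When the scale of the update is formed from the current Hessian approximation we take it with the usual sign; an example shows that this sign cannot be left free.

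**Key words.** secant, quasi-Newton, Broyden class, superlinear convergence, bounded deterioration, least squares, constrained optimization.

**Mathematics Subject Classification:** 90C53, 65K05.

## 1. Introduction.

The purpose of this paper is to prove the main theorem of Martinez [1988], Theorem 3.2 of that report, by a direct argument. The proof occupies Sections 2 and 3.1. It uses Taylor's theorem and the theorem of Pythagoras, and it quotes no result on secant methods.

### 1.1. The Secant Method.

We seek a minimizer of $f:\mathbb R^n\to\mathbb R$. A secant method moves from $x$ to $x_+=x+s$, where

$$Bs=-\nabla f(x), \tag{1.1}$$

and then corrects the symmetric Hessian approximation $B$ so that it maps $s$ to a given vector $y$.

#### 1.1.1. The Broyden Class of Secant Updates.

The corrections of Broyden [1967], as parametrized by Fletcher [1970], are

$$\Delta_1(s,y,B,\phi)=\frac{yy^T}{y^Ts}-\frac{Bss^TB}{s^TBs}+\phi\,(s^TBs)\,uu^T,\qquad u=\frac{y}{y^Ts}-\frac{Bs}{s^TBs}. \tag{1.2}$$

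The *convex class* is $0\le\phi\le1$, with BFGS at $\phi=0$ and DFP at $\phi=1$. The corrections of Dennis [1972] depend on a vector $v$, the *scale*:

$$\Delta_2(s,y,B,v)=qw^T+wq^T-(q^Ts)\,ww^T,\qquad q=y-Bs,\quad w=\frac{v}{v^Ts}. \tag{1.3}$$

Both matrices are symmetric and map $s$ to $y-Bs$. Expanding them shows that

$$\Delta_2(s,y,B,\,y+\tau Bs)=\Delta_1(s,y,B,\phi)\quad\text{for}\quad \phi=\frac{y^Ts\,(y^Ts-\tau^2s^TBs)}{(y^Ts+\tau\, s^TBs)^2}. \tag{1.4}$$

Thus, when $y^Ts$ and $s^TBs$ are positive, the convex class is swept out as $\tau$ increases from $0$ (the DFP scale) to $(y^Ts/s^TBs)^{1/2}$ (the BFGS scale). We use (1.4) only to identify the methods.

#### 1.1.2. The Structured Secant Method.

Let $\nabla^2f(x)=C(x)+S(x)$, where the symmetric matrix $C(x)$ is known. A structured method keeps a symmetric approximation $A$ to $S(x)$ and takes the step (1.1) with $B=A+C(x)$. Given an approximation $y^\#$ to $S(x_+)s$ and a point $\bar x\in[x,x_+]$, put

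$$y=y^\#+C(\bar x)s,\qquad \bar B=A+C(\bar x).$$

Note that $y^\#-As=y-\bar Bs$, so $\Delta_2(s,y^\#,A,v)=\Delta_2(s,y,\bar B,v)$. The update is $A_+=A+\Delta_2(s,y^\#,A,v)$, with $v$ a scale from the convex class.

Martinez forms the scale from $B$ when defining the method, but the proof of his Theorem 2.5 treats it as a scale for $\bar B$. We cover both conventions by writing $A_+=A+\Delta$ and allowing either of the following at each iteration:

$$\Delta=\Delta_1(s,y,\bar B,\phi),\qquad |\phi|\le\Phi; \tag{1.5a}$$

$$\Delta=\Delta_2(s,y^\#,A,\,y+\tau Bs),\qquad \tau\ge0. \tag{1.5b}$$

Here $\Phi\ge1$ is any fixed number. Form (1.5a) covers every scale that gives a convex-class correction of $\bar B$. By (1.4), form (1.5b) covers the usual scale formed from $B$ for every $\phi\in[0,1]$. Section 3.2 shows that the theorem becomes false if the negative root $\tau$ of (1.4) is admitted in (1.5b).

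In both forms $A_+$ is symmetric and satisfies the secant equation

$$A_+s=y^\#. \tag{1.6}$$

### 1.2. Standard Assumptions.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The assumptions are those of Martinez [1988].

**A1:** $f$ has a local minimizer $x_*$.

**A2:** $f\in C^2$, and there is a constant $L$ such that $\|\nabla^2f(x)-\nabla^2f(x_*)\|$ and $\|C(x)-C(x_*)\|$ are at most $L\|x-x_*\|$ for $x$ near $x_*$.

**A3:** $H=\nabla^2f(x_*)$ is positive definite.

Put $S_*=S(x_*)$ and $\sigma(x,x_+)=\max\{\|x-x_*\|,\|x_+-x_*\|\}$. The secant data are required to satisfy

$$\|y^\#-S_*s\|\le K\,\sigma(x,x_+)\,\|s\| \tag{1.7}$$

for a constant $K$, whenever $x$ and $x_+$ lie in a fixed neighborhood of $x_*$.

### 1.3. Local Convergence for Secant Methods.

The classical analysis has two stages. Broyden, Dennis and Moré [1973] derive linear convergence from bounded deterioration of the matrix error in a weighted Frobenius norm. A sharper form of the estimate then gives superlinear convergence, as in Dennis and Moré [1974]. This program was carried out for structured least-change updates by Dennis and Walker [1981], for bounded Broyden parameters by Stachurski [1981], and for the convex class by Griewank and Toint [1982].

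Martinez [1988] expands the squared norm of the updated error as a quadratic in $\phi$, estimates three perturbation matrices, and reduces the structured update to an unstructured one. He then invokes the convergence results of Broyden, Dennis and Moré and of Griewank and Toint. Journal treatments are Dennis, Martinez and Tapia [1989] for BFGS and Engels and Martinez [1991] for the convex class. Yabe and Yamaki [1996] treat structured methods with bounded $\phi$, so that extension is not new here.

Among recent analyses of unstructured methods, the closest to ours is that of Jin and Mokhtari [2020]. They use the Frobenius error, compute its change separately for DFP and for BFGS, prove linear convergence, and then obtain a rate of order $(1/k)^{k/2}$. Another line uses the trace and log-determinant potential of Byrd and Nocedal [1989]. Rodomanov and Nesterov [2021] treat the convex class in this way, using formulas for the inverse and the determinant of the update. An [2026] treats a safeguarded BFGS method, with an estimate in which the secant error enters squared, as it does below. These potentials can accommodate initial matrices far from the Hessian, which neither Martinez's theorem nor our proof does.

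We borrow the scaling by $H^{1/2}$ and the orthogonal splitting of the error from Broyden, Dennis and Moré; the lower bound in our Lemma 2.2 is also Lemma 3.3 of Jin and Mokhtari. The passage from a bounded sum to a rate $(c/k)^{k/2}$ follows Rodomanov and Nesterov and Jin and Mokhtari. As we recall them, the analyses for bounded $\phi$ already use the fact that the term $uu^T$ in (1.2) is of second order.

The simplification is to use this fact for the *whole* correction, after projecting out the step. The values of the coefficients in (1.2) and (1.3) then cease to matter, provided they are bounded. No trace, determinant or inverse of an update is computed, BFGS and DFP need no separate treatment, and there is no second stage. We have not seen the argument in this form.

### 1.4. Material to Follow.

Section 2 proves an inequality for one iteration. Section 3 sums it to obtain the theorem and gives the example on the sign of the scale. Section 4 recovers Martinez's applications to least squares and to equality constrained optimization.

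## 2. Bounded Deterioration.

Throughout this section we assume A1–A3 and (1.7).

Make the change of variables $x\mapsto H^{1/2}x$. It multiplies $s$ by $H^{1/2}$, multiplies $\nabla f$, $y$, $y^\#$ and $v$ by $H^{-1/2}$, and sends each of the matrices $Z=A,B,\bar B,C,S,\Delta$ to $H^{-1/2}ZH^{-1/2}$. Formulas (1.1)–(1.6) are preserved, and the hypotheses hold with new constants. We may therefore assume

$$C(x_*)+S_*=H=I.$$

Define

$$E=A-S_*,\qquad e=\|x-x_*\|,\qquad \nu^2=\|E\|_F^2+e^2,$$

with $E_+$ and $e_+$ the corresponding quantities at the next iterate. When $s\ne0$, define also

$$t^2=\frac{\|Es\|^2}{\|s\|^2}+e^2,\qquad\text{so that}\qquad e\le t\le\nu. \tag{2.1}$$

The symbol $O(z)$ denotes a scalar, vector or matrix of norm at most $cz$ whenever $\nu$ is sufficiently small. The constant $c$ and the threshold for $\nu$ depend only on the problem, the bound (1.7) and $\Phi$. They do not depend on $x$, $A$, or the choices of $y^\#$, $\bar x$, $\phi$ and $\tau$.

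### 2.1. Important Bounds.

**PROPOSITION 2.1.** *If $\nu$ is sufficiently small and $x\ne x_*$, then $B$ is positive definite, $s\ne0$, and*

$$e_+=O(te),\qquad e_+\le e/2, \tag{2.2}$$

$$y^\#-S_*s=O(e\|s\|), \tag{2.3}$$

$$\text{each of } y,\ Bs,\ \bar Bs\ \text{ equals }\ s+O(t\|s\|). \tag{2.4}$$

*Proof.* By A1 and A2,

$$B=I+E+O(e),\qquad \nabla f(x)=x-x_*+O(e^2).$$

So for small $\nu$ the matrix $B$ is positive definite, $s\neq0$ and $s=O(e)$. By (1.1),

$$x_+-x_*=s+\nabla f(x)+O(e^2)=(I-B)s+O(e^2)=-Es+O(e^2)=O(te).$$

Since $t\le\nu$, this proves (2.2). Hence $\sigma(x,x_+)=e$, and (1.7) is (2.3). Also $\|\bar x-x_*\|\le e$, so $C(\bar x)=C(x_*)+O(e)$. Therefore $y=s+O(e\|s\|)$ and $\bar B=I+E+O(e)$, and (2.4) follows. •

### 2.2. Basic Lemma.

**LEMMA 2.2.** *Let $Z$ be symmetric, $\|s\|=1$ and $Q=I-ss^T$. Then*

$$\|QZQ\|_F^2+\|Zs\|^2\ \le\ \|Z\|_F^2\ \le\ \|QZQ\|_F^2+2\|Zs\|^2. \tag{2.5}$$

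*Proof.* Use an orthonormal basis whose first vector is $s$. The squared entries in the first column of $Z$ sum to $\|Zs\|^2$, and so do those in the first row. The squared entries outside that row and column sum to $\|QZQ\|_F^2$. •

### 2.3. Bounded Deterioration for the Structured Secant Approximations.

**THEOREM 2.3.** *There is a constant $\kappa\ge1$ such that, if $\nu$ is sufficiently small and $x\ne x_*$, each update (1.5) is well defined and satisfies*

$$\|E_+\|_F^2\le\|E\|_F^2-\tfrac12t^2+\kappa e^2. \tag{2.6}$$

*Proof.* Dividing $s$, $y$ and $y^\#$ by $\|s\|$ changes neither $\Delta$ nor $t$. So in (1.5), (1.6), (2.1), (2.3) and (2.4) we may take $\|s\|=1$. Let $Q=I-ss^T$.

*Along the step*, (1.6) and (2.3) give

$$E_+s=y^\#-S_*s=O(e). \tag{2.7}$$

*Orthogonally to the step*, we claim that

$$Q\Delta Q=O(t^2). \tag{2.8}$$

By (2.4), for small $\nu$ the numbers $y^Ts$, $s^TBs$ and $s^T\bar Bs$ lie in $[\tfrac12,2]$. Consequently $\Delta$ is well defined, and it is a linear combination, with bounded coefficients, of the nine matrices

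$$z_1z_2^T,\qquad z_1,z_2\in\{y,\ Bs,\ \bar Bs\}.$$

For (1.5a) this is read from (1.2). For (1.5b) it is read from (1.3), because $q=y-\bar Bs$ and

$$w=\frac{y+\tau Bs}{y^Ts+\tau\,s^TBs}$$

is a combination of $y$ and $Bs$ with coefficients in $[0,2]$. Since $Qs=0$, (2.4) gives $Qz_i=O(t)$. Thus $Qz_1z_2^TQ=(Qz_1)(Qz_2)^T=O(t^2)$, which proves (2.8).

Now apply the upper bound in (2.5) to $E_+=E+\Delta$ and the lower bound to $E$. Using (2.7), (2.8), $\|QEQ\|_F\le\nu$ and $t\le\nu$, we get for some constant $c>0$

$$\begin{aligned}
\|E_+\|_F^2&\le\|QEQ+Q\Delta Q\|_F^2+2\|E_+s\|^2\\
&\le\|QEQ\|_F^2+c\,\nu t^2+c\,e^2\\
&\le\|E\|_F^2-\|Es\|^2+c\,\nu t^2+c\,e^2 .
\end{aligned}$$

Since $\|Es\|^2=t^2-e^2$, (2.6) holds with $\kappa=c+1$ once $c\nu\le\frac12$. •

## 3. Local Convergence Theory.

### 3.1. The Convergence Theorem.

The method stops if it reaches $x_*$. In that case the sums below end at the last step, and we count the method as superlinearly convergent.

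**THEOREM 3.1.** *Suppose that A1–A3 and (1.7) hold, and fix $\Phi\ge1$. There are positive constants $\epsilon$, $\delta$ and $\gamma$ with the following property. Let $\|x_0-x_*\|<\epsilon$, and let $A_0$ be symmetric with $\|A_0-S_*\|<\delta$. Then every structured secant method with updates (1.5) is well defined, each $B_k$ used for a step is positive definite, and*

$$\sum_{k\ge0}\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2\le\Gamma,\qquad \Gamma=\gamma\left(\|A_0-S_*\|_F^2+\|x_0-x_*\|^2\right). \tag{3.1}$$

*In particular, $\{x_k\}$ converges q-superlinearly to $x_*$, and $\|x_k-x_*\|\le(\Gamma/k)^{k/2}\|x_0-x_*\|$ for $k\ge1$.*

*Proof.* The change of variables in Section 2 alters norms only by bounded factors, so we may take $H=I$. Choose $\eta>0$ so that Proposition 2.1 and Theorem 2.3 hold for $\nu\le\eta$, and put

$$V_k=\|E_k\|_F^2+2\kappa e_k^2\ \ge\ \nu_k^2.$$

Choose $\epsilon$ and $\delta$ so that $V_0\le\eta^2$. If $V_k\le\eta^2$ and $x_k\ne x_*$, the iteration is defined at step $k$, and (2.6) with $e_{k+1}\le e_k/2$ gives

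$$V_{k+1}\le\|E_k\|_F^2-\tfrac12t_k^2+\kappa e_k^2+\tfrac12\kappa e_k^2\le V_k-\tfrac12t_k^2.$$

By induction this holds at every step, so $\sum_k t_k^2\le2V_0$. Since $e_{k+1}/e_k=O(t_k)$ by (2.2), we have (3.1).

The terms of (3.1) tend to zero, which is q-superlinear convergence. The last bound is the arithmetic–geometric mean inequality applied to the first $k$ terms. •

### 3.2. The Sign in the Scale.

The following example is not part of the proof. It shows that the theorem fails if an arbitrary scale representing a convex-class correction of $B$ is used to update $A$.

Let $n=2$, $f(x)=\frac12\|x\|^2$ and $C(x)=x^{(1)}I$, where $x^{(1)}$ is the first coordinate of $x$. Take $y^\#=S(x_+)s$ and $\bar x=x_+$. Then A1–A3 and (1.7) hold, $S_*=I$, and $y=s$. Fix small $b,h>0$, and for $0<a\le b$ start from

$$B_0=\begin{pmatrix}1+a&b\\ b&1\end{pmatrix},\qquad x_0=h\begin{pmatrix}1+a\\ b\end{pmatrix},\qquad A_0=B_0-C(x_0).$$

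Then $s=(-h,0)^T$, $x_1=h(a,b)^T$ and $\bar B=B_0-hI$.

The negative root $\tau=-(1+a)^{-1/2}$ of (1.4) also represents the BFGS correction of $B_0$. Its scale $v$ is parallel to $(1,\theta)^T$, where

$$\theta=\frac ba\left(1+(1+a)^{-1/2}\right).$$

Because $y=s$, (1.3) gives $B_1-I=P^T(\bar B-I)P$ with $P=I-sv^T/v^Ts$. Hence

$$B_1=\operatorname{diag}\Big(1,\ \ 1-\frac{b^2}{1+a}-h(1+\theta^2)\Big).$$

The second entry is positive at $a=b$ and tends to $-\infty$ as $a\downarrow0$, so it vanishes for some $a\in(0,b)$. For that $a$, the equation $B_1s=-\nabla f(x_1)$ has no solution. Yet $(x_0,A_0)$ can be taken arbitrarily close to $(x_*,S_*)$.

## 4. Applications.

### 4.1. Nonlinear Least Squares.

Let $f=\frac12\|R\|^2$, where $R:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$. Take

$$C(x)=J(x)^TJ(x),\qquad y^\#=[J(x_+)-J(x)]^TR(x_+).$$

With $\bar x=x_+$, this includes the structured BFGS method of Al-Baali and Fletcher [1985].

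**THEOREM 4.1.** *Suppose that $f\in C^2$ has a local minimizer $x_*$ with nonsingular Hessian, and that $J$ and $\nabla^2f$ are Lipschitz continuous at $x_*$. Then the conclusions of Theorem 3.1 hold.*

*Proof.* Assumptions A1–A3 are immediate. For (1.7) we use Martinez's decomposition, with $J_*=J(x_*)$:

$$\begin{aligned}y^\#-S_*s={}&[\nabla f(x_+)-\nabla f(x)-Hs]-J(x)^T[R(x_+)-R(x)-J_*s]\\&-[J(x)-J_*]^TJ_*s.\end{aligned}$$

Near $x_*$, each term is bounded by a constant times $\sigma(x,x_+)\|s\|$. For the first two, integrate $\nabla^2f$ and $J$ along $[x,x_+]$. •

### 4.2. Constrained Optimization.

Consider minimizing $f$ subject to $g(x)=0$, where $g:\mathbb R^n\to\mathbb R^m$. Let $l(x,\lambda)=f(x)+g(x)^T\lambda$, and let $G(x)=\nabla g(x)$ be the $n\times m$ matrix of constraint gradients.

The SQP augmented scale method of Tapia [1984] takes $s$ and $\lambda_+$ to be the solution and multiplier of

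$$\text{minimize }\ \nabla f(x)^Ts+\tfrac12s^TAs\quad\text{subject to }\ G(x)^Ts+g(x)=0. \tag{4.1}$$

It then updates $A$ by (1.5a), with

$$C(x)=\rho\,G(x)G(x)^T,\qquad \bar x=x_+,\qquad y^\#=\nabla_xl(x_+,\lambda_+)-\nabla_xl(x,\lambda_+).$$

**THEOREM 4.2.** *Let $x_*$ be a solution with multiplier $\lambda_*$, and put $S_*=\nabla_x^2l(x_*,\lambda_*)$. Suppose that $f,g\in C^2$ have second derivatives that are Lipschitz continuous at $x_*$, that*

$$N_*=\begin{pmatrix}S_*&G(x_*)\\ G(x_*)^T&0\end{pmatrix}$$

*is nonsingular, and that $\rho\ge0$ makes $H=S_*+C(x_*)$ positive definite. Then the conclusions of Theorem 3.1 hold for this method.*

*Proof.* Normalize $H=I$ as before. The proofs of Theorems 2.3 and 3.1 use the step only through Proposition 2.1, so it suffices to verify the conclusions of that proposition.

For small $\nu$, the matrix $G(x)$ has full column rank and $B=A+C(x)=I+E+O(e)$ is positive definite. Hence $A$ is positive definite on the null space of $G(x)^T$, and the unique solution of (4.1) satisfies

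$$\begin{pmatrix}A&G(x)\\G(x)^T&0\end{pmatrix}\begin{pmatrix}s\\ \lambda_+-\lambda_*\end{pmatrix}=-\begin{pmatrix}\nabla_xl(x,\lambda_*)\\ g(x)\end{pmatrix}=-N_*\begin{pmatrix}x-x_*\\0\end{pmatrix}+O(e^2).$$

The matrix on the left is $N_*+\operatorname{diag}(E,0)+O(e)$. Therefore $s$ and $\lambda_+-\lambda_*$ are $O(e)$, and

$$N_*\begin{pmatrix}x_+-x_*\\ \lambda_+-\lambda_*\end{pmatrix}=-\begin{pmatrix}Es\\0\end{pmatrix}+O(e^2).$$

It follows first that $e_+\le e/2$, so that $s\ne0$, and then that $e_+=O(te)$. This is (2.2). Finally,

$$y^\#=\int_0^1\nabla_x^2l(x+\xi s,\lambda_+)\,s\,d\xi=S_*s+O(e\|s\|),$$

which is (2.3), and (2.4) follows as in Proposition 2.1. •
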